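\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\newcommand{\n}{\mathbf n}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\title{When it pays to compare notes:\\
Stein's paradox in the last-arrival game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the last-arrival game, a selector tries to stop at the last of an unknown number of items with independent uniform arrival times. Suppose that $d$ selectors play independent games, each using Bruss's odds strategy. We show that by sharing information they can increase the expected number of winners, whatever the numbers of items, if and only if $d\geq 3$. The same holds for the $1/e$-strategy in the continuous-time secretary problem. For a single last-arrival game and nondecreasing thresholds $a_k$ satisfying a regularity condition, we show that the threshold strategy is undominated exactly when $\sum_n n!\,(1-a_1)\cdots(1-a_{n-1})$ diverges.
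\end{abstract}

\section{Introduction}

A selector watches $n\geq 1$ items turn up at independent uniform times in $[0,1]$. He does not know $n$, and he wins if he stops at the final item as it arrives. W\"astlund \cite{W11} proved that this \emph{last-arrival game} has an equilibrium when $n$ is chosen by an adversary, and computed its value $0.3529\ldots$ numerically.

Now let $d$ selectors play such games side by side. The games are independent, and the numbers of items $n_1,\dots,n_d$ are fixed and unrelated. Can the selectors profit from talking to each other? Since one game carries no information about another, it would seem that they cannot. We show that they can, in the same way that three or more unrelated normal means are better estimated together than separately \cite{S56,JS61}.

Section~\ref{S:basic} contains the definitions and a formula for comparing two strategies. In Section~\ref{S:adm} we determine which regular threshold strategies for a single game are \emph{admissible}, meaning that they cannot be improved for one $n$ without a loss for another. In Section~\ref{S:critical} we consider nondecreasing thresholds in $(0,1)$ that equal $1-1/(k+c)$ for large $k$. We prove that using them separately in $d$ games is admissible, for the expected number of winners, if and only if $cd\leq 2$. Bruss's odds strategy is the case $c=1$. In Section~\ref{S:secretary} we prove that the $1/e$-strategy for the secretary problem is admissible in one or two simultaneous searches, and we give an explicit improvement for three or more.

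\section{Basic observations}\label{S:basic}

A \emph{threshold strategy} accepts the $k$th item, if it has not already stopped, when that item arrives after a prescribed time $a_k$. The selector has a minimax strategy of this form \cite{W11}. The \emph{odds strategy} has $a_k=1-1/(k+1)$. It was proposed by Bruss (see \cite[Section~2]{W11}), and Bruss and Yor \cite{BY12} arrive at the same rule from a model of having no information about $n$. Bayesian versions of the problem are studied by Gnedin and Derbazi \cite{GD25}. All of this work concerns a single game.

In a \emph{joint strategy} for $d$ games, each selector may randomize and may use all arrivals so far in all the games. The \emph{score} at $\n=(n_1,\dots,n_d)$ is the expected number of winners. One joint strategy \emph{dominates} another if its score is at least as large for every $\n$ and larger for some $\n$. A strategy is \emph{admissible for $d$ games} if no joint strategy dominates the one in which every selector applies it to his own game.

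If the $n_j$ with $j\neq i$ are held fixed, then the other games are only a source of random numbers for selector $i$. His part of a joint strategy is then a randomized strategy for a single game, the same one for every $n_i$. We therefore begin by comparing single-game strategies.

Fix thresholds $a_k$ and an arbitrary rival strategy $\sigma$. Let $\delta_n$ be the winning probability of $\sigma$ minus that of the threshold strategy when there are $n$ items. We record the disagreements between the two strategies in measures $E_k$ (early) and $L_k$ (late), both referring to the game with exactly $k$ items:
\begin{align*}
E_k(dt)&=\Pr(\text{item $k$ arrives in $dt$ and $\sigma$ accepts it}), && t\leq a_k,\\
L_k(dt)&=\Pr(\text{item $k$ arrives in $dt$ and $\sigma$ accepts nothing}), && t>a_k.
\end{align*}
Let $J_k$ be the total mass of $E_k$, and put $D_k=E_k-L_k$. For $k<n$, let $v_{k,n}(t)$ be the volume of
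\[
\{t<t_{k+1}<\dots<t_n<1:\ t_j\leq a_j\text{ for }k<j<n,\ \ t_n>a_n\}.
\]
This is a nonincreasing function of $t$.

\begin{Lemma}\label{L:compare}
For every $n\geq1$,
\[
\delta_n=D_n([0,1])-\sum_{k<n}\frac{n!}{k!}\int v_{k,n}(t)\,D_k(dt).
\]
\end{Lemma}

\begin{proof}
Let $\sigma_k$ obey $\sigma$ on the first $k$ items and the thresholds afterwards. Then $\sigma_0$ is the threshold strategy, and $\sigma_n$ acts as $\sigma$ when there are $n$ items. The strategies $\sigma_{k-1}$ and $\sigma_k$ differ only when $\sigma$ rejects the first $k-1$ items and disagrees with the threshold about item $k$.

For $k=n$ this changes the winning probability by $D_n([0,1])$. For $k<n$, the strategy that accepts item $k$ loses, and the other one wins when the remaining arrival times lie in the set defining $v_{k,n}$. The ordered arrival times have density $n!$ when there are $n$ items and $k!$ when there are $k$, which accounts for the factor $n!/k!$.
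\end{proof}

The following picture is only heuristic, but it explains the results. Lowering $a_k$ slightly moves winning probability to $n=k$, mostly from $n=k+1$. With suitable weights on the values of $n$, the transfer is free to first order and has a quadratic cost. To gain everywhere we must therefore bring probability in from infinity, along a flow of finite energy. For the odds strategy the weights are asymptotically constant, and the lattice $\mathbb N^d$ carries such a flow only when $d\geq3$. A connection of this kind between admissibility and recurrence was found by Brown \cite{B71} for normal means and by Johnstone \cite{J84} for a Poisson mean.

\section{Admissibility of threshold strategies}\label{S:adm}

\subsection{Regular thresholds and their weights}

Write $u_k=1-a_k$. We call the thresholds \emph{regular} if $0<a_1\leq a_2\leq\dots<1$ and
\[
ku_k\to x\in(0,\infty),\qquad u_k-u_{k+1}=O(k^{-2}).
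\]
Throughout this section we fix regular thresholds. Let $k_0$ be the first index with $u_{k_0}<x$, and note that $k_0=1$ if $x\geq1$. Fix $\eta$ with
\[
0<\eta\leq a_1/2,\qquad u_{k_0}+\eta<x.
\]
The letter $C$ denotes positive constants that may change from line to line. They may depend on the thresholds and on $d$, but never on the rival strategy.

The weights in the next lemma form a prior on $n\geq k_0$, possibly of infinite mass, under which the selector is indifferent at each threshold from $a_{k_0}$ on.

\begin{Lemma}\label{L:weights}
There are positive numbers $\pi_n$, $n\geq k_0$, with
\begin{equation}\label{pi}
\pi_n\sim\frac1{n!\,u_1\cdots u_{n-1}},
\end{equation}
and a constant $0<\lambda<1$, such that the quantities
\[
P_t(k,n)=\frac{n!\,\pi_n}{k!\,\pi_k}\,v_{k,n}(t),\qquad P(k,n)=P_{a_k}(k,n)
\]
have the following properties for $n>k\geq k_0$.
\begin{enumerate}
\item[(a)] $\sum_{n>k}P(k,n)=1$.
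\item[(b)] $P(k,n)\leq C\lambda^{n-k}/k$ if $n\geq k+2$.
\item[(c)] $P_t(k,n)-P(k,n)\leq C\lambda^{n-k}\,k(a_k-t)$ if $a_k-\eta/k\leq t\leq a_k$.
\item[(d)] $P_t(k,k+2)-P(k,k+2)\geq k(a_k-t)/C$ if $0\leq t\leq a_k$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $m=n-k$, and for $u_k\leq s\leq u_k+\eta/k$ let
\[
G_{k,m}(s)=\frac{s^m}{m!\,u_k\cdots u_{n-1}}=\prod_{i=1}^m\frac{s}{i\,u_{k+i-1}}.
\]
The $i$th factor is at most
\[
\frac{s+ks/i}{(k+i-1)\,u_{k+i-1}}.
\]
Here $s\leq u_{k_0}+\eta<x$ and $ks$ is bounded. The denominator is bounded away from zero and tends to $x$ as $i\to\infty$, uniformly in $k$. So all the factors are bounded, and beyond an index independent of $k$ and $s$ they are below a constant smaller than $1$. Hence for some $\lambda<1$,
\begin{equation}\label{G}
m^2\,G_{k,m}(s)\leq C\lambda^m.
\end{equation}

Let $\kappa(k,n)=v_{k,n}(a_k)/(u_k\cdots u_{n-1})$ and $e_k=1-u_{k+1}/u_k=O(1/k)$. As the thresholds are nondecreasing, for $t\leq a_k$ we have
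\begin{equation}\label{v12}
v_{k,k+1}(t)=u_{k+1},\qquad v_{k,k+2}(t)=(a_{k+1}-t)\,u_{k+2}.
\end{equation}
Thus $\kappa(k,k+1)=1-e_k$ and $\kappa(k,k+2)=e_k(1-e_{k+1})$. If $m\geq3$, then in the set defining $v_{k,n}(a_k)$ the first two times lie in $[a_k,a_{k+2}]$, and the other $m-2$ are ordered in $[a_k,1]$. Therefore
\[
\kappa(k,n)\leq(1-u_{k+2}/u_k)^2\,m^2\,G_{k,m}(u_k)\leq C\lambda^m/k^2.
\]
It follows that the positive numbers $\rho_k=\sum_{n>k}\kappa(k,n)$ satisfy $\rho_k=1+O(k^{-2})$.

Given $N$, put $r_n=1$ for $n\geq N$, and define $r_k$ for $k_0\leq k<N$ backwards by
\begin{equation}\label{r}
r_k=\sum_{n>k}\kappa(k,n)\,r_n.
\end{equation}
By induction,
\[
\prod_{j\geq k}\min(1,\rho_j)\leq r_k\leq\prod_{j\geq k}\max(1,\rho_j).
\]
Both products are positive and finite, and they tend to $1$ as $k\to\infty$. Let $N\to\infty$ along a subsequence on which every $r_k$ converges. By dominated convergence, the limit is a positive solution of \eqref{r} for all $k\geq k_0$, and $r_k\to1$.

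Take $\pi_n=r_n/(n!\,u_1\cdots u_{n-1})$. Then $P(k,n)=\kappa(k,n)\,r_n/r_k$, which gives (a) and (b), while (d) follows from \eqref{v12}. For (c), let $s=1-t$. The difference $v_{k,n}(t)-v_{k,n}(a_k)$ comes from points with $t<t_{k+1}\leq a_k$, so it is at most $(a_k-t)s^{m-1}/(m-1)!$. After division by $u_k\cdots u_{n-1}$ this becomes $(a_k-t)(m/s)G_{k,m}(s)$. Now apply \eqref{G} and $1/s\leq Ck$.
\end{proof}

If the rival agrees with the thresholds on the first $k_0-1$ items, which is no restriction when $x\geq1$, then Lemma~\ref{L:compare} says that for $n\geq k_0$,
\begin{equation}\label{balance}
\pi_n\delta_n=\pi_nD_n([0,1])-\sum_{k_0\leq k<n}\pi_k\int P_t(k,n)\,D_k(dt).
\end{equation}

\subsection{What a rival can gain}

\begin{Lemma}\label{L:upper}
Suppose that $x\geq1$. There is an $\alpha>0$ such that for every rival and every $N$,
\[
\sum_{n\leq N}\pi_n\left(\delta_n+\alpha J_n^2\right)\leq C\sum_{n\leq N}\lambda^{N-n}\pi_nJ_n.
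\]
\end{Lemma}

\begin{proof}
Summing \eqref{balance} gives
\[
\sum_{n\leq N}\pi_n\delta_n=\sum_{k\leq N}\pi_k\int\varphi_k(t)\,D_k(dt),
\qquad\varphi_k(t)=1-\sum_{k<n\leq N}P_t(k,n).
\]
The function $\varphi_k$ is nondecreasing, and by (a) and (b) we have $0\leq\varphi_k(a_k)\leq C\lambda^{N-k}$. Hence $\int\varphi_k\,dL_k\geq0$, and for an upper bound we may replace $D_k$ by $E_k$.

The measure $E_k$ lives on $[0,a_k]$ and has density at most $k$, so
\[
\int k(a_k-t)\,E_k(dt)\geq J_k^2/2.
\]
For $k\leq N-2$, property (d) and the monotonicity of the other $P_t(k,n)$ now give
\[
\int\varphi_k\,dE_k\leq C\lambda^{N-k}J_k-\alpha J_k^2
\]
with a constant $\alpha>0$. Since $J_k^2\leq J_k$, the same inequality holds for $k=N-1$ and $k=N$ after $C$ is enlarged.
\end{proof}

This lemma takes the place of the information inequality in the admissibility proofs of Hodges and Lehmann \cite{HL51} and Stein \cite{S56}, and the next argument follows their pattern. Write $\pi(\n)=\prod_i\pi_{n_i}$ and $\|\n\|=\max_in_i$, and let
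\[
A_N=\sum_{\|\n\|\leq N}\lambda^{N-\|\n\|}\,\pi(\n).
\]

\begin{Prop}\label{P:admissible}
If $x\geq1$ and $\sum_N1/A_N=\infty$, then the threshold strategy is admissible for $d$ games.
\end{Prop}

\begin{proof}
Suppose that a joint strategy changes the score by $\delta(\n)\geq0$ for every $\n$, with strict inequality somewhere. Let $J_i(\n)$ be the probability that selector $i$ accepts his last item and that it arrives by time $a_{n_i}$. Put
\[
S_N=\sum_{\|\n\|\leq N}\pi(\n)\Big(\delta(\n)+\alpha\sum_iJ_i(\n)^2\Big).
\]
This sequence is nondecreasing, $S_0=0$, and there is a first index $N_1$ with $S_{N_1}>0$.

Apply Lemma~\ref{L:upper} to selector $i$ with the other coordinates of $\n$ fixed. Multiply by $\prod_{j\neq i}\pi_{n_j}$, and sum over those coordinates and over $i$. Since $\lambda^{N-n_i}\leq\lambda^{N-\|\n\|}$, we get
\[
S_N\leq C\sum_{\|\n\|\leq N}\lambda^{N-\|\n\|}\,\pi(\n)\sum_iJ_i(\n).
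\]
By the Cauchy--Schwarz inequality,
\[
S_N^2\leq CA_N\sum_{m=N_1}^N\lambda^{N-m}(S_m-S_{m-1}).
\]
Divide by $A_NS_N^2$, use $S_N\geq S_m$, and sum over $N\geq N_1$. The result is
\[
\sum_{N\geq N_1}\frac1{A_N}\leq\frac{C}{1-\lambda}\sum_{m\geq N_1}\frac{S_m-S_{m-1}}{S_m^2}.
\]
The right side is finite, because each term with $m>N_1$ is at most $1/S_{m-1}-1/S_m$. This contradicts the hypothesis.
\end{proof}

\subsection{Lowering the thresholds}

For the converse we need rivals with prescribed values of $J_k$.

\begin{Lemma}\label{L:lower}
There is a $\gamma>0$ with the following property. Let numbers $J_k\in[0,\gamma\eta]$ be given for $k\geq k_0$. Then there is a threshold strategy, accepting nothing up to time $a_1/2$, for which $\delta_n=0$ when $n<k_0$ and
\begin{equation}\label{lower}
\pi_n\delta_n\geq\pi_nJ_n-\sum_{k_0\leq k<n}\pi_kJ_kP(k,n)-C\sum_{k_0\leq k<n}\lambda^{n-k}\pi_kJ_k^2
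\end{equation}
when $n\geq k_0$.
\end{Lemma}

\begin{proof}
The numbers $\ell_j=a_j-\eta/j$ are increasing and at least $a_1/2$, and $1-\ell_j\leq M/j$ for some $M$. Let $\gamma_m$ be the probability that the order statistics of $m$ uniform points satisfy $T_j\leq\ell_j$ for all $j\leq m$. We claim that $\gamma=\inf_{m\geq0}\gamma_m$ is positive.

Each $\gamma_m$ is positive, so only large $m$ matter. With probability tending to $e^{-2M}$, all the points lie below $1-2M/m$, which takes care of $j\geq m/2$. Choose $j_0$ with $\ell_{j_0}\geq3/4$. Given the previous event, with probability tending to $1$ at least $j_0$ points lie below $\ell_1$ and at least $m/2$ lie below $3/4$. This takes care of the remaining $j$ and proves the claim.

We now choose new thresholds $a_k'\in[\ell_k,a_k]$ one at a time, with $a_k'=a_k$ for $k<k_0$. Suppose that $a_1',\dots,a_{k-1}'$ are chosen and that there are $k$ items. The event that the first $k-1$ are rejected and the last arrives at time $t$ has density at least $\gamma k$ for $t\geq\ell_k$. Hence there is an $a_k'$ with
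\[
a_k-\frac{J_k}{\gamma k}\leq a_k'\leq a_k
\]
for which $E_k$ has mass exactly $J_k$. For the resulting strategy $L_k=0$, and $k(a_k-t)\leq J_k/\gamma\leq\eta$ on the support of $E_k$. So \eqref{lower} follows from \eqref{balance} and (c).
\end{proof}

We will make the linear part of \eqref{lower} positive as follows. Given $s_n\geq0$ for $n\geq k_0$, define
\begin{equation}\label{h}
h_n=s_n+\sum_{k_0\leq k<n}h_kP(k,n).
\end{equation}
Then $h_n\geq0$, and by (a),
\begin{equation}\label{hbound}
\sum_{m=k_0}^ns_m=\sum_{k=k_0}^nh_k\Big(1-\sum_{k<m\leq n}P(k,m)\Big)\geq h_n.
\end{equation}

\subsection{The criterion for a single game}

\begin{Thm}\label{T:single}
A strategy with regular thresholds $a_k$ is admissible for a single last-arrival game if and only if
\[
\sum_{n=1}^\infty n!\,(1-a_1)\cdots(1-a_{n-1})=\infty.
\]
\end{Thm}

\begin{proof}
By \eqref{pi}, the condition says that $\sum1/\pi_n=\infty$, and moreover $\pi_n/\pi_{n+1}\to x$. Suppose that the series diverges, so that $x\geq1$. If $x>1$, then $A_N$ is bounded. If $x=1$, then $\pi_n/\pi_N\leq C\lambda^{-(N-n)/2}$ for $n\leq N$, so $A_N\leq C\pi_N$. In both cases Proposition~\ref{P:admissible} applies.

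Suppose instead that the series converges. Then the positive numbers
\[
s_n=\sum_{k=k_0}^n\lambda^{n-k}/\pi_k
\]
have a finite sum $S$, and the solution of \eqref{h} satisfies $h_n\leq S$ by \eqref{hbound}. Since $1/\pi_k$ is bounded, we can apply Lemma~\ref{L:lower} with $J_k=\epsilon h_k/\pi_k$ for small $\epsilon>0$. It gives
\[
\pi_n\delta_n\geq(\epsilon-C\epsilon^2S^2)\,s_n
\]
for all $n\geq k_0$, and this is positive if $\epsilon$ is small enough.
\end{proof}

In particular a regular strategy is admissible if $x>1$ and inadmissible if $x<1$. These are the two sides of the ``hill'' at $1-1/k$ that appears in the numerical experiments of \cite[Section~4.5]{W11}. We now look at strategies on top of the hill.

\section{The critical number of games}\label{S:critical}

In this section we assume that $0<a_1\leq a_2\leq\dots<1$ and that, for some real number $c$,
\begin{equation}\label{shift}
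a_k=1-\frac1{k+c}\qquad\text{for all large }k.
\end{equation}
Such thresholds are regular, with $x=1$ and $k_0=1$. By \eqref{pi}, $\pi_n$ is asymptotic to a positive constant times $n^{c-1}$. Put $\Pi_n=\pi_1+\dots+\pi_n$.

\subsection{A family of rivals}

We first construct single-game strategies depending on a parameter $B$. Each selector will later set $B$ according to what he hears from the others.

\begin{Lemma}\label{L:family}
Suppose that $c>0$, and let $\beta>2/c$. There are constants $C$ and $\epsilon_0>0$ such that for all $0<\epsilon<\epsilon_0$ and all real $B\geq1$, some threshold strategy accepts nothing up to time $a_1/2$ and satisfies
\[
\delta_n\geq\epsilon\left(\frac{1-C\epsilon}{(n+B)^2}-\frac{\beta n+C}{(n+B)^3}\right)\qquad\text{for every }n\geq1.
\]
\end{Lemma}

\begin{proof}
Solve \eqref{h} with $s_n=\pi_n$. By \eqref{hbound}, $h_n\leq\Pi_n\sim n\pi_n/c$. Let $g_k=(k+B)^{-2}$ and
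\[
J_k=\frac{\epsilon h_kg_k}{\pi_k}\leq\frac{C\epsilon}{k+B}.
\]
For $\epsilon$ below a bound independent of $B$, Lemma~\ref{L:lower} and \eqref{h} give
\begin{equation}\label{three}
\pi_n\delta_n\geq\epsilon\pi_ng_n-\epsilon\,\Pi_n\sum_{k<n}P(k,n)(g_k-g_n)-C\epsilon^2\sum_{k<n}\lambda^{n-k}\pi_kg_k.
\end{equation}
For $k<n$ we have
\[
\frac{n+B}{k+B}\leq\frac nk\leq n-k+1,\qquad\frac{\pi_k}{\pi_n}\leq C\,\frac nk.
\]
So the last sum in \eqref{three} is at most $C\pi_ng_n$. For the middle term we use
\[
g_k-g_n\leq\frac{2(n-k)}{(k+B)^3}\leq\frac{2(n-k)(n/k)^3}{(n+B)^3}.
\]
By (b) and $\Pi_n\leq Cn\pi_n$,
\[
\Pi_n\sum_{k\leq n-2}P(k,n)(g_k-g_n)\leq\frac{C\pi_n}{(n+B)^3}\sum_{m\geq2}\lambda^mm(m+1)^4,
\]
and the series converges. Finally, for $n\geq2$ the term with $k=n-1$ satisfies
\[
\Pi_nP(n-1,n)(g_{n-1}-g_n)\leq\frac{2\Pi_n}{(n+B)^3}\left(\frac n{n-1}\right)^3\leq\frac{(\beta n+C)\,\pi_n}{(n+B)^3},
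\]
because $\beta>2/c$. Substituting these bounds in \eqref{three} proves the lemma.
\end{proof}

\subsection{Comparing notes}

\begin{Thm}\label{T:main}
A strategy with nondecreasing thresholds in $(0,1)$ satisfying \eqref{shift} is admissible for $d$ games if and only if $cd\leq2$. If $cd>2$, there is a joint strategy with strictly larger score for every $\n$, in which the only communication is that at time $a_1/2$ each selector announces how many items he has seen.
\end{Thm}

\begin{proof}
The points with $\|\n\|=m$ have total weight at most $d\pi_m\Pi_m^{d-1}$. This is $O(m^{cd-1})$ if $c>0$, and it is bounded if $c\leq0$. Hence $cd\leq2$ implies $A_N=O(N)$, and Proposition~\ref{P:admissible} gives admissibility.

Suppose that $cd>2$. Choose $\beta$ with $2/c<\beta<d$, and then $\epsilon$ in Lemma~\ref{L:family} so small that $d(1-C\epsilon)>\beta$. Let $K_j$ be the number of arrivals in game $j$ up to time $t_0=a_1/2$. Selector $i$ rejects everything up to $t_0$, and then continues with the strategy of Lemma~\ref{L:family} for
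\[
B_i=b+\frac1{t_0}\sum_{j\neq i}K_j,
\]
where $b\geq1$ is a constant to be chosen. Since $B_i$ is independent of game $i$, the bound of the lemma holds conditionally on $B_i$.

The variables $Y_i=n_i+B_i$ all have the same mean $R=b+\sum_jn_j$. By Jensen's inequality, $\E Y_i^{-2}\geq R^{-2}$. By Hoeffding's inequality for the binomial variable $\sum_{j\neq i}K_j$,
\[
\Pr\left(Y_i\leq R-R^{2/3}\right)\leq\exp\left(-2t_0^2R^{1/3}\right).
\]
As $Y_i\geq1$ and $R\geq b$, it follows that $\E Y_i^{-3}\leq(1+o(1))R^{-3}$ as $b\to\infty$, uniformly in $\n$. Summing over $i$ and using $\sum_in_i\leq R$, we find that the score increases by at least
\[
\frac{\epsilon}{R^2}\left(d(1-C\epsilon)-(1+o(1))\Big(\beta+\frac{dC}{R}\Big)\right).
\]
If $b$ is large enough, this is positive for every $\n$.
\end{proof}

\begin{Cor}
The odds strategy is admissible for one or two games, and inadmissible for three or more.
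\end{Cor}

The explicit strategy that gives the lower bound on the value in \cite{W11} has nondecreasing thresholds equal to $1-1/k$ from $k=147$ on. It is therefore admissible for any number of games, although its thresholds differ from those of the odds strategy by only $O(k^{-2})$.

\section{The secretary problem}\label{S:secretary}

Now let the items be ranked, in a uniformly random order independent of the arrival times. The selector sees relative ranks, and wins if he picks the best item. A \emph{record} is an item that is better than all earlier ones, so he must stop at the last record. Joint strategies, scores and admissibility are defined as before.

Put $a=1/e$. The \emph{$1/e$-strategy} accepts the first record after time $a$, and Bruss \cite{B84} showed that it wins with probability at least $1/e$ for every $n$. Bruss and Rogers \cite{BR20} proved that it is not optimal in the no-information model of \cite{BY12}. The closest earlier work is that of Gnedin \cite{G21}, who studies dominance in a single search and the trade-offs between different values of $n$. We include $d=1$ below, but claim novelty only for $d\geq2$.

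Let $H_m=\sum_{j=1}^m1/j$. We use the classical facts that, for $1\leq k\leq n$ and whatever the relative ranks of the first $k$ items, there is no later record with probability $k/n$, and exactly one with probability
\[
f_n(k)=\frac kn\,(H_{n-1}-H_{k-1}).
\]
For $k=0$ the latter probability is $f_n(0)=1/n$.

\subsection{One or two searches}

The next lemma rests on the known fact that under a geometric prior the selector's prospects depend only on the time, and not on the number of items seen; see Bruss and Samuels \cite{BS90} and Bruss and Rogers \cite{BR91}. We include the short computation.

\begin{Lemma}\label{L:geometric}
Consider any strategy for a single search with $n$ items. Let $\delta_n$ be its winning probability minus that of the $1/e$-strategy, and let $J_n$ be the probability that it accepts a record by time $a$. Then for $0<z<1$,
\[
\sum_{n\geq1}z^n\left(\delta_n+\frac{J_n^2}{20}\right)\leq2(1-z)\sum_{n\geq1}z^nJ_n.
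\]
\end{Lemma}

\begin{proof}
Accepting a non-record is as bad as accepting nothing, so we may assume that only records are accepted. Give $n$ a prior proportional to $z^n$, and put $\tau=\tau(t)=1-z(1-t)$. Given a history with $k\geq1$ arrivals up to time $t$, we have $n=k+j$ with probability $\binom{k+j}{j}\tau^{k+1}(1-\tau)^j$. From the identity
\[
\sum_{j\geq0}\binom{k+j-1}{j}(1-\tau)^j=\tau^{-k}
\]
and its derivative with respect to $k$, there is no further record with probability $\tau$, and exactly one with probability $-\tau\log\tau$.

Pass from the $1/e$-strategy to the rival one item at a time, as in Lemma~\ref{L:compare}. The winning probabilities converge to that of the rival, since $n$ is finite. Rejecting a record at a time $t>a$ changes the conditional winning probability by $-\tau\log\tau-\tau$, which is negative because $\tau\geq t>1/e$. Accepting a record at a time $t\leq a$ changes it by
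\[
\tau(t)+\tau(a)\log\tau(a)\leq2(1-z)-(a-t).
\]
Here we used that $t\leq\tau(t)\leq t+1-z$, that $a\log a=-a$, and that $\tau\log\tau$ has derivative at most $1$ on $(0,1]$. Thus if $T$ is the time of acceptance (infinite if there is none),
\[
\sum_nz^n\delta_n\leq\sum_nz^n\left(2(1-z)J_n-\E_n(a-T)^+\right).
\]
For fixed $n$, records occur with intensity $\sum_{j=1}^n(1-t)^{j-1}\leq1/t$, which is less than $4$ on the interval $[a-J_n/10,a]$. Hence $T<a-J_n/10$ with probability at least $6J_n/10$, and $\E_n(a-T)^+\geq J_n^2/20$.
\end{proof}

\begin{Thm}
The $1/e$-strategy is admissible for one or two searches.
\end{Thm}

\begin{proof}
Suppose that a joint strategy changes the score by $\delta(\n)\geq0$ for all $\n$. Write $|\n|=\sum_in_i$, and let $J_i(\n)$ be the probability that selector $i$ accepts a record by time $a$. Applying Lemma~\ref{L:geometric} in each coordinate gives
\begin{equation}\label{twosearch}
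\sum_{\n}z^{|\n|}\Big(\delta(\n)+\frac1{20}\sum_iJ_i(\n)^2\Big)\leq2\sum_{\n}\sum_i(1-z)z^{|\n|}J_i(\n).
\end{equation}
For $d\leq2$ we have $\sum_{\n}\sum_i(1-z)^2z^{|\n|}\leq2$. By the Cauchy--Schwarz inequality, $Q=\sum_{\n,i}z^{|\n|}J_i(\n)^2$ therefore satisfies $Q/20\leq2\sqrt{2Q}$. Letting $z\to1$, we see that the array $J_i(\n)$ is square summable.

The arrays $(1-z)z^{|\n|}$ are bounded in $\ell^2$ and tend to zero pointwise, so they tend to zero weakly. Hence the right side of \eqref{twosearch} tends to zero as $z\to1$, and $\delta$ vanishes identically.
\end{proof}

\subsection{Three or more searches}

Let $d\geq3$. The following rule is modeled on the James--Stein estimator \cite{JS61}. As in Stein's analysis of that estimator \cite{S81}, the factor $d-2$ will come from an integration by parts.

\medskip
\noindent{\bf Strategy.} At time $t_0=1/4$, selector $i$ announces the number $K_i$ of items he has seen. With $K=\sum_jK_j$, he accepts the first record in his own search after time $1/e-\Delta_i$, where
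\[
\Delta_i=\frac{d-2}{40}\,(K_i+1)\,g(K),\qquad g(K)=\frac1{(K+2d)(K+2d+1)}.
\]

Since $\Delta_i<1/80$, all the cutoffs exceed $1/3$. We first study one search with $n$ items. Let $W_n(k,\xi)$ be the winning probability with cutoff $\xi>t_0$, given $k$ arrivals up to time $t_0$, and let $U_n(k)=-\partial_\xi W_n(k,a)$. For $0\leq z\leq1$ put
\[
y=1-t_0+t_0z,\qquad r=\frac{1-a}{y}<1,\qquad\omega=\frac{t_0r}{(1-r)y}=\frac{t_0(1-a)}{y\,(y-1+a)}.
\]

\begin{Lemma}\label{L:onesearch}
For $0\leq\Delta\leq a-1/3$,
\begin{equation}\label{taylor}
W_n(k,a-\Delta)-W_n(k,a)\geq\Delta\,U_n(k)-8\Delta^2.
\end{equation}
Moreover, if $Z\sim\Bin(n,t_0)$ and $0<z<1$, then
\begin{equation}\label{gf}
\E\left[(Z+1)z^ZU_n(Z)\right]\geq\omega\,y^{n-1}\big((2z-1)y-nt_0z(1-z)\big).
\end{equation}
\end{Lemma}

\begin{proof}
Let $m=n-1$ and $p=(\xi-t_0)/(1-t_0)$. Then $W_n(k,\xi)=\E f_n(k+\Bin(n-k,p))$, and
\[
f_n(j+1)-f_n(j)=-\frac{1-H_m+H_j}{n}\qquad(0\leq j\leq m).
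\]
The second differences of $f_n$ are thus $-1/(n(j+1))$. If $l=n-k\leq1$, then $W_n$ is linear in $\xi$. Otherwise, as $\E[1/(1+\Bin(l-2,p))]\leq1/((l-1)p)$, for $\xi\geq1/3$ we have
\[
-\partial_\xi^2W_n=\frac{l(l-1)}{n(1-t_0)^2}\,\E\frac1{k+1+\Bin(l-2,p)}\leq\frac1{(1-t_0)(\xi-t_0)}\leq16.
\]
This proves \eqref{taylor}. The first derivative, with $p$ taken at $\xi=a$, gives $U_n(n)=0$ and
\[
U_n(k)=\frac{n-k}{n(1-t_0)}\,\E\left[1-H_m+H_{k+\Bin(m-k,p)}\right]\qquad(k<n).
\]
The factor in front converts the distribution $\Bin(n,t_0)$ into $\Bin(m,t_0)$. So if $Z'$ and $X$ count how many of $m$ uniform points fall before $t_0$ and before $a$ respectively, then
\[
\Phi(z):=\E\left[z^ZU_n(Z)\right]=\E\big[z^{Z'}(1-H_m+H_X)\big].
\]
Under the probability measure with density $z^{Z'}/y^m$ the points are still independent, and each falls after $a$ with probability $r$. Raising the number of trials from $j-1$ to $j$ increases $\E H_{\Bin(\cdot,\,1-r)}$ by
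\[
(1-r)\,\E\frac1{1+\Bin(j-1,1-r)}=\frac{1-r^j}{j}.
\]
Therefore $\Phi(z)=y^m\big(1-\sum_{j=1}^mr^j/j\big)$, and the left side of \eqref{gf} is
\begin{equation}\label{zphi}
(z\Phi)'=y^{m-1}\left(y+mt_0z+\sum_{j=1}^mr^j\Big(t_0z-\frac{y+mt_0z}{j}\Big)\right).
\end{equation}

We claim that extending the sum to infinity decreases it. With $i_*=y/(t_0z)$, the point where $it_0z-y$ changes sign, the added terms are
\[
r^m\sum_{i\geq1}r^i\,\frac{it_0z-y}{m+i}\leq\frac{r^m}{m+i_*}\sum_{i\geq1}r^i(it_0z-y)=\frac{r^{m+1}(t_0-a)}{(m+i_*)(1-r)^2}<0.
\]
Hence
\[
(z\Phi)'\geq y^{m-1}\left((y+mt_0z)\big(1+\log(1-r)\big)+\frac{t_0zr}{1-r}\right).
\]
Next,
\[
1+\log(1-r)=\log\frac{1-r}{a}\geq1-\frac a{1-r}=-\frac{t_0(1-z)\,r}{1-r}.
\]
Since $y+mt_0z=1-t_0+nt_0z$, we obtain
\[
(z\Phi)'\geq\omega\,y^{n-1}\big(z-(1-z)(1-t_0)-nt_0z(1-z)\big).
\]
Finally $1-t_0\leq y\leq1$ gives $z-(1-z)(1-t_0)\geq(2z-1)y$, which proves \eqref{gf}.
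\end{proof}

\begin{Thm}
Let $d\geq3$. For every $\n$, the score of the strategy above exceeds that of $d$ separate $1/e$-strategies by at least
\[
\frac{(d-2)^2}{200\,(N/4+2d+1)^2},\qquad\text{where }N=n_1+\dots+n_d.
\]
\end{Thm}

\begin{proof}
Let $\epsilon=(d-2)/40$. Since $\sum_i(K_i+1)^2\leq(K+d)^2\leq1/g(K)$, we have $\sum_i\Delta_i^2\leq\epsilon^2g(K)$. Conditioning on $K_1,\dots,K_d$ and using \eqref{taylor}, we see that the gain is at least
\begin{equation}\label{gain}
\epsilon\Lambda-8\epsilon^2\,\E g(K),\qquad\text{where }\Lambda=\sum_i\E\big[(K_i+1)\,g(K)\,U_{n_i}(K_i)\big].
\end{equation}
Apply \eqref{gf} to search $i$, multiply by $\E z^{K-K_i}=y^{N-n_i}$, and sum over $i$. This gives
\[
\sum_i\E\big[(K_i+1)z^KU_{n_i}(K_i)\big]\geq\omega\left(d(2z-1)y^N-z(1-z)\,(y^N)'\right).
\]
Since $g(K)=\int_0^1z^{K+2d-1}(1-z)\,dz$, we multiply by $z^{2d-1}(1-z)$ and integrate. After an integration by parts, in which the boundary terms vanish,
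\[
\Lambda\geq\int_0^1y^N\left(\omega z^{2d-1}(1-z)\cdot d\,(2z-1)+\big(\omega z^{2d}(1-z)^2\big)'\right)dz.
\]
Both $y$ and $y-1+a$ are linear in $z$ and positive on $[0,1]$. So $z/y$ and $z/(y-1+a)$ are increasing, and hence so is $z^2\omega$. Consequently
\[
\big(\omega z^{2d}(1-z)^2\big)'\geq z^2\omega\,\big(z^{2d-2}(1-z)^2\big)'=\omega z^{2d-1}(1-z)\,(2d-2-2dz).
\]
Now $d(2z-1)+(2d-2-2dz)=d-2$. The function $\omega$ is smallest at $z=1$, where it equals $(e-1)/4>2/5$. As $y^N=\E z^K$, we conclude that
\[
\Lambda\geq\frac25\,(d-2)\int_0^1y^Nz^{2d-1}(1-z)\,dz=\frac25\,(d-2)\,\E g(K).
\]
By \eqref{gain}, the gain is at least $(d-2)^2\,\E g(K)/200$. The function $g$ is convex, so $\E g(K)\geq g(N/4)$, and the theorem follows.
\end{proof}

The guaranteed gain is small, and we have not tried to optimize the constants. It also belongs to the group as a whole. Because the $1/e$-strategy is admissible for a single search, no individual selector can be strictly better off for every $\n$.

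\end{document}
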